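# Multiscale comparison of epidemic time trends: the case of long windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiscale tests that compare epidemic curves across countries take their critical values from a simulation in which the curves are flat. Epidemics are not flat. By how much does this change the error rate, and in which direction? We show that the rate changes by at most a fixed power of the largest ratio $R$ of two expected counts in one window, however many countries and windows are tested. As the level tends to zero, the worst factor is exactly $R^2$. We also compute the limiting error rate for many countries with a common curve. Scans over ranges of start and end dates, with a common critical value, all keep their level precisely when the cumulative case curve has non-positive Schwarzian derivative. Every SIR epidemic has this property.

**Key words:** multiscale test; familywise error rate; Gaussian comparison; heteroskedasticity; Schwarzian derivative.

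**JEL classifications:** C12; C14; C23.

## 1 Introduction

Khismatullina and Vogt (2020) proposed a method to find out which countries have different epidemic curves, and when. It compares case counts for many pairs of countries on many time windows at once. Its critical values are simulated from independent standard normal variables and do not depend on the epidemic.

The variance of a count, however, is proportional to its mean. Standardization removes this effect from each single statistic, but not from the correlations between overlapping windows: while cases grow, the last days of a window carry most of its weight. The existing theory avoids the problem by requiring the longest window to cover a fraction $h_{\max}=o(1/\log T)$ of the $T$ observed days. In the application of that paper, windows cover up to 28 of 139 days, including the phase of fastest growth. We ask how the error rate depends on the shape of the epidemic when the windows are not short.

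Suppose for the moment that all countries have the same expected curve $\lambda$, and let $R$ be the largest factor by which $\lambda$ varies within a window. Our first result is non-asymptotic and concerns the Gaussian version of the test at a level $\alpha\le1/2$:

> *The familywise error rate lies between $\alpha R^{-C}$ and $\alpha R^{C}$, where $C$ is an absolute constant. This holds for any number of countries, any family of windows and any allocation of critical values.*

There is a version for countries with different curves. It implies that $h_{\max}\to0$, at any speed, suffices for the original test. We show that no fixed bound on $h_{\max}$ does. We also show that the worst possible inflation factor tends to $R^2$ as $\alpha\to0$. Finally, we prove for two kinds of window families that the error rate tends to $1-(1-\alpha)^\kappa$ as the number of countries grows, with an explicit functional $\kappa$ of the curve. This identifies the epidemics for which flat critical values are safe.

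Upper bounds on the scale are common when a heteroskedastic scan is calibrated with white noise. Proksch, Werner and Munk (2018), who treat general inverse problems, assume $h_{\max}=o(1/\log^2T)$ throughout and polynomial decay for their Gaussian approximation. Khismatullina and Vogt (2022) allow $h_{\max}=o(1)$, but for stationary errors and a fixed number of series. Köhne and Mies (2025) handle nonstationary noise by changing the critical values through a bootstrap.

General comparison inequalities do not give our results. For $p$ Gaussian variables whose covariances change by at most $\Delta$, they bound the change in the law of the maximum by a multiple of $\sqrt\Delta\log p$ (Chernozhukov, Chetverikov, Kato and Koike, 2022). Zhang and Lu (2021) bound the relative error by a multiple of $\sqrt\Delta\log^{5/2}p$, using a differential inequality along an interpolation, as we do. Equicorrelated vectors show that a general bound must depend on $p$. To our knowledge, ours is the first for scans over arbitrary intervals that does not.

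Extremes of standardized Brownian increments were studied by Siegmund and Venkatraman (1995), Chan and Lai (2006) and Kabluchko (2007), among others. For two countries and $\alpha\to0$, the constants $\kappa$ can be obtained from such tail expansions by a change of time. The expansions do not cover a fixed level and a growing number of dependent pairs. The relation between the Schwarzian derivative and cross-ratios is classical (de Melo and van Strien, 1993), but its role for the level of a test appears to be new.

Section 2 gives the model, and Section 3 describes the test and our results. Section 4 applies them to standard epidemic curves. The theorems are stated and proved in the Appendix, with auxiliary lemmas in the Supplementary Material.

## 2 Model setting

The number of new cases in country $i\le n$ on day $t\le T$ follows the quasi-Poisson model
$$X_{it}=\lambda_{it}+\sigma\sqrt{\lambda_{it}}\,\eta_{it},\qquad \lambda_{it}=\lambda_i(t/T),\quad\sigma>0.$$
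A *window* $I$ is a set of consecutive days, and $h_I=|I|/T$. Let $\mathcal M$ be a set of $p$ triples $(i,j,I)$ with $i<j$, in which every country occurs. Let $\mathcal F$ be the family of windows that occur, and let $h_{\min}$ and $h_{\max}$ be the extreme values of $h_I$. The null hypothesis for $(i,j,I)$ is that $\lambda_{it}=\lambda_{jt}$ for all $t\in I$. We write $\mathcal M_0$ for the set of true hypotheses.

The results on the count data use the following conditions.

- **(C1)** The $\lambda_i$ have a common Lipschitz constant, and $0<\lambda_{\min}\le\lambda_i\le\lambda_{\max}<\infty$.
- **(C2)** The $\eta_{it}$ are independent with mean 0, variance 1 and uniformly bounded absolute moments of some order $\theta>4$.
- **(C3)** $1/h_{\min}=O(T^{b_0})$ and $p=O(T^{(\theta/2)(1-b_0)-1-\delta_0})$ for some $b_0\in(0,1)$ and $\delta_0>0$.

These are the conditions of Khismatullina and Vogt (2020) without their restriction on $h_{\max}$.

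## 3 The multiscale test on long windows

### 3.1 The test statistics

The hypothesis for $(i,j,I)$ is rejected if $|\hat\psi_{ijI}|>c_{ijI}$, where
$$\hat\psi_{ijI}=\frac{\sum_{t\in I}(X_{it}-X_{jt})}{\hat\sigma\{\sum_{t\in I}(X_{it}+X_{jt})\}^{1/2}},\qquad
\hat\sigma^2=\frac1n\sum_{i=1}^n\frac{\sum_{t\ge2}(X_{it}-X_{i,t-1})^2}{2\sum_tX_{it}}.$$
The familywise error rate (FWER) is the probability of a rejection in $\mathcal M_0$.

### 3.2 The critical values

For positive weights $w=(w_{it})$ and independent standard normal $\xi_{it}$, put
$$Z_{iI}=\frac{\sum_{t\in I}\sqrt{w_{it}}\,\xi_{it}}{(\sum_{t\in I}w_{it})^{1/2}},\qquad
\Pi(w)=\mathbb P\big(\exists(i,j,I)\in\mathcal M:\ |Z_{iI}-Z_{jI}|>\sqrt2\,c_{ijI}\big).$$
We call the critical values *flat* if $\Pi(1)=\alpha$, and we assume $0<\alpha\le1/2$ throughout. Khismatullina and Vogt consider two such choices. One is a common value $c$. The other follows Dümbgen and Spokoiny (2001):
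$$c_{ijI}=\sqrt{2\log(1/h_I)}+q/a(h_I),\qquad a(h)=\frac{\sqrt{\log(e/h)}}{\log\log(e^e/h)}.\tag{3.1}$$

The actual error rate is governed by the weights $\lambda=(\lambda_{it})$. Define $\Pi_0$ like $\Pi$, with $\mathcal M_0$ in place of $\mathcal M$. We check in the Supplementary Material that under (C1)–(C3),
$$\mathrm{FWER}=\Pi_0(\lambda)+o(1)\tag{3.2}$$
uniformly over deterministic critical values. Since $\Pi_0\le\Pi$, the task is to compare $\Pi(\lambda)$ with $\Pi(1)$.

### 3.3 Formal properties of the test

We measure variation within windows by
$$\omega(w)=\max_i\,\max_{I\in\mathcal F}\,\max_{s,t\in I}\,\log(w_{is}/w_{it}),$$
so that $R=e^{\omega(\lambda)}$. Theorem A.1 shows that $|\log\{\Pi(\lambda)/\alpha\}|\le C\omega(\lambda)$. Theorem A.3 shows that the best constant in the upper bound is 2 in the limit $\alpha\to0$.

Theorem A.2 gives the direction of the error. Let all countries share a curve $\lambda$, and write
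$$\Lambda(u)=\int_0^u\lambda,\qquad\bar\lambda(u,v)=\frac{\Lambda(v)-\Lambda(u)}{v-u}.$$
If all pairs are compared and $n\to\infty$, the FWER tends to $1-(1-\alpha)^\kappa$. For windows whose rescaled endpoints fill a region $\mathcal R$, with a common critical value,
$$\kappa=\kappa_2(\mathcal R)=\frac1{|\mathcal R|}\iint_{\mathcal R}\frac{\lambda(u)\lambda(v)}{\bar\lambda(u,v)^2}\,du\,dv.\tag{3.3}$$
For sliding windows of finitely many lengths, with critical values (3.1), only the shortest length $h$ matters, and
$$\kappa=\kappa_1(h)=\frac1{1-h}\int_0^{1-h}\frac{\lambda(u)+\lambda(u+h)}{2\bar\lambda(u,u+h)}\,du.\tag{3.4}$$

### 3.4 Implementation in practice

The dependence on the curve can be removed by a multiplier bootstrap. Let $\hat w_{it}$ be the average of the counts of country $i$ over a window of $\lceil T^{1-b_0}\rceil$ days containing $t$, and choose $q$ in (3.1) by simulation so that $\Pi(\hat w)=\alpha$. By Corollary A.1, this is valid for any $h_{\max}$. The proof uses only that $\omega(\hat w/\lambda)\to0$ in probability, with no rate.

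## 4 Application to epidemic curves

### 4.1 Single and multiple waves

By Corollary A.2, $\kappa_2(\mathcal R)\le1$ for every region if and only if $\lambda^{-1/2}$ is convex. For smooth $\lambda=e^g$, this says that the Schwarzian derivative
$$\frac{\Lambda'''}{\Lambda'}-\frac32\Big(\frac{\Lambda''}{\Lambda'}\Big)^2=g''-\frac{(g')^2}2=-2\lambda^{1/2}(\lambda^{-1/2})''$$
is non-positive. The condition holds for every log-concave $\lambda$, and so for exponential, logistic and Gompertz growth.

It also holds in the SIR model $S'=-\beta SJ$, $J'=\beta SJ-\gamma J$, whose incidence is $\lambda=\beta SJ$. There $g'=(\beta S-\gamma)-\beta J$, and
$$g''-\tfrac12(g')^2=-\beta^2SJ-\tfrac12\{(\beta S-\gamma)^2+\beta^2J^2\}<0.$$
In contrast, the condition fails for every curve with a trough between two waves. For such a curve, some region gives a limiting error rate above $\alpha$.

### 4.2 Exponential growth

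Let $\lambda(u)=e^{ru}$ with $r\neq0$, and put $z=rh/2$ for a window of length $h$. The integrands in (3.3) and (3.4) are
$$(z/\sinh z)^2<1\qquad\text{and}\qquad z\coth z>1.$$
The same epidemic thus makes one scan conservative and the other liberal. Suppose that daily cases grow eightfold across a window and $\alpha=0.05$. The limiting FWER is about $0.066$ for sliding windows of that length, and about $0.036$ for a thin region of lengths around it.

### 4.3 Discussion

Since $z\coth z>1$ for every $h>0$, the condition $h_{\max}\to0$ cannot be relaxed to a fixed bound.

The numbers above are limits as $n\to\infty$, for which we prove no rate. They are not estimates for a study with five countries. We have not computed the constant in Theorem A.1. The calibration (3.1) with a continuum of lengths is covered by Theorems A.1 and A.3, but not by Theorem A.2.

## A Appendix

We now state and prove the results. The letter $C$ denotes constants that may change from line to line. They never depend on $n$, $T$, $p$ or the critical values.

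**Theorem A.1.** *For every $\omega_0$ there is a constant $C$ with the following property. For any $n$, $T$, $\mathcal M$ and critical values, and any weights with $\omega(w),\omega(w')\le\omega_0$ and $\Pi(w')\le1/2$,*
$$e^{-C\omega(w/w')}\,\Pi(w')\le\Pi(w)\le e^{C\omega(w/w')}\,\Pi(w').$$
*If the weights do not depend on $i$, the bound $\omega_0$ is not needed and $C$ is absolute.*

No smoothness of the weights is required. With $n=2$ and common weights, the theorem covers the ordinary one-sample scan under heteroskedastic Gaussian noise.

By a *region* we mean a compact convex subset of $\{0\le u<v\le1\}$ with non-empty interior.

**Theorem A.2.** *Assume (C1)–(C3). Let $\lambda_i=\lambda$ be a fixed function, let all pairs be compared on all windows, and let $n\to\infty$ as $T\to\infty$. Use flat critical values.*

*(a) Let $\mathcal F$ consist of all windows $\{s+1,\dots,t\}$ with $(s/T,t/T)$ in a region $\mathcal R$, with a common critical value. Then $\mathrm{FWER}\to1-(1-\alpha)^{\kappa_2(\mathcal R)}$.*

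*(b) Fix $0<h_1<\dots<h_m<1$. Let $\mathcal F$ consist of all windows of $\lfloor Th_1\rfloor,\dots,\lfloor Th_m\rfloor$ days, with critical values (3.1). Then $\mathrm{FWER}\to1-(1-\alpha)^{\kappa_1(h_1)}$.*

**Theorem A.3.** *Fix $\omega>0$. Consider tests that compare all pairs, with critical values $c_{ijI}=c_I$ such that $\Pi(1)=\alpha$. Let $\Pi^*(\alpha,\omega)$ be the supremum of $\Pi(w)$ over all $n$, $T$, $\mathcal F$, all such critical values and all weights with $\omega(w)\le\omega$. Then*
$$\lim_{\alpha\to0}\Pi^*(\alpha,\omega)/\alpha=e^{2\omega}.$$

The weights in Theorem A.3 may differ between countries. The upper bound therefore applies to any configuration of true and false hypotheses.

**Corollary A.1.** *Assume (C1)–(C3). With flat critical values, $\mathrm{FWER}\le\alpha e^{Ch_{\max}}+o(1)$. With the critical values of Section 3.4, $\mathrm{FWER}\le\alpha+o(1)$, with equality if $\mathcal M_0=\mathcal M$.*

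**Corollary A.2.** *We have $\kappa_2(\mathcal R)\le1$ for all regions if and only if $\lambda^{-1/2}$ is convex.*

We use three known inequalities for centred Gaussian vectors.

- **Borell–TIS.** If $M$ is the maximum of variables with variances at most $v$, then $\mathbb P(M>\mathbb EM+x)\le e^{-x^2/(2v)}$ for $x>0$.
- **Nazarov** (Chernozhukov, Chetverikov and Kato, 2017, Lemma A.1). If $Y\in\mathbb R^p$ has unit variances, then $\mathbb P(Y\le y+\varepsilon)-\mathbb P(Y\le y)\le C\varepsilon\sqrt{\log(2p)}$ for all $y\in\mathbb R^p$ and $\varepsilon>0$.
- **Royen (2014).** For closed convex sets $K,K'$ symmetric about the origin, $\mathbb P(Y\in K\cap K')\ge\mathbb P(Y\in K)\,\mathbb P(Y\in K')$.

### Proof of Theorem A.1

*Step 1.* We first pass to continuous time and smooth the thresholds. Let the windows be finitely many intervals $(x,y]$ of the line. The countries carry independent Gaussian white noises $W_i$ with variance measures $\Lambda_i$. Their densities are positive and vary by a factor of at most $e^{\omega_0}$ on each window. Put
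$$Z_{iI}=\frac{W_i(I)}{\sqrt{\Lambda_i(I)}},\qquad\rho_i(I,J)=\frac{\Lambda_i(I\cap J)}{\sqrt{\Lambda_i(I)\Lambda_i(J)}}.$$
Section 3.2 is the case of density $w_{it}$ on $(t-1,t]$.

Each triple yields two *constraints*, $(i,j,I)$ and $(j,i,I)$. For $k=(i,j,I)$, let $I_k=I$ and $V_k=Z_{iI}-Z_{jI}$. Call $k$ *violated* if $V_k>\sqrt2c_{ijI}+\varepsilon_0Y_k$. Here $\varepsilon_0\in(0,1]$, and the $Y_k$ are independent auxiliary variables with a smooth density supported in $[0,1]$. None of our bounds depends on $\varepsilon_0$, and the violation events increase to the unsmoothed ones as $\varepsilon_0\downarrow0$. We pass to this limit without further comment.

Given $V_k$, constraint $k$ holds with probability $f_k(V_k)$, where $f_k$ is smooth and non-increasing. For a set $A$ of constraints, let $F_A=\prod_{k\in A}f_k(V_k)$, and let $A_i$ be the set of its constraints that involve country $i$. Let $F$ be the product over all constraints and $\pi=1-\mathbb EF$. The operator $\partial_k$ replaces $f_k$ by $f_k'$. For $k\ne l$, the quantity $\partial_k\partial_lF$ is non-negative and can only increase when other factors are dropped.

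The covariance $\Sigma_{kl}$ of $V_k$ and $V_l$ is a sum of terms $\pm\rho_i(I_k,I_l)$, one for each shared country. We use two standard consequences of Gaussian integration by parts (cf. Piterbarg, 1996). Along a smooth path of covariances with constant diagonal,
$$\dot\pi=-\tfrac12\sum_{k\ne l}\dot\Sigma_{kl}\,\mathbb E\,\partial_k\partial_lF.\tag{A.1}$$
If a superscript $\tau$ denotes evaluation at $\tau W+\sqrt{1-\tau^2}\,W'$, with $W'$ an independent copy of $W$, then
$$\operatorname{Cov}(F_A,F_B)=\int_0^1\sum_{k\in A,\,l\in B}\Sigma_{kl}\,\mathbb E[\partial_kF_A\,\partial_lF_B^\tau]\,d\tau.\tag{A.2}$$

The main task is to prove that if $\pi\le\pi_0<1$, then
$$D:=\sum_i\ \sum_{k\ne l\text{ involving }i}\rho_i(I_k,I_l)\{1-\rho_i(I_k,I_l)\}\,\mathbb E\,\partial_k\partial_lF\le C\pi.\tag{A.3}$$

*Step 2.* We group the windows into boxes. Fix $L\ge6$ and $\zeta,\zeta'\in[0,1]$. For the present theorem, $L=6$ and $\zeta=\zeta'=0$ suffice. Constants in Steps 2–4 depend only on $L$, $\omega_0$ and $\pi_0$.

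The *scale* of a window $I$ is the number $\delta\in2^{\mathbb Z+\zeta}$ with $L\delta\le|I|<2L\delta$. The grid $\delta(\mathbb Z+\zeta')$ cuts the line into *cells*. The union of the cells contained in $I$ is the *core* of $I$. It has at least five cells, and $I$ exceeds it by less than $\delta$ on each side. A *box* $A$ consists of all windows with a given scale $\delta_A$ and a given core, together with their constraints. Its *hull* is the union of these windows.

Two boxes are *close* if the hull of each meets every core cell of the other. Otherwise they are *separated*. We record three properties.

**(B1)** Let $A,B$ be close with $\delta_A\ge\delta_B$. The hull of $B$ contains the second, third and fourth core cells of $A$. Hence all windows of both boxes contain the third. In particular, the scales are comparable, and each box is close to at most $C$ boxes. Corresponding endpoints of $I\in A$ and $J\in B$ differ by at most $3\max(|I|,|J|)/L$.

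**(B2)** If $A,B$ are separated, one of them has a core cell that is disjoint from all windows of the other.

**(B3)** Let $\varrho_{AB}=\min(\delta_A/\delta_B,\delta_B/\delta_A)^{1/2}$ if the hulls meet, and $\varrho_{AB}=0$ otherwise. Then $\rho_i(I,J)\le C\varrho_{AB}$ for $I\in A$ and $J\in B$.

A core cell has at least the fraction $e^{-\omega_0}/(2L)$ of the $\Lambda_i$-mass of each window in its box. The common cell in (B1) has this property for both boxes.

For fixed $\gamma\in(1,2)$ and non-negative numbers $x_A,y_B$, we also have
$$\sum_{A,B}\varrho_{AB}(x_Ay_B)^{\gamma/2}\le C\Big(\sum_Ax_A\sum_By_B\Big)^{\gamma/2}.\tag{A.4}$$
To see this, consider the pairs with meeting hulls and $\delta_A=2^m\delta_B$, $m\ge0$. Each $A$ has at most $C2^m$ partners, and each $B$ has at most $C$. Let $y_A^*$ be the sum of $y_B$ over the partners of $A$. By Hölder's inequality, these pairs contribute at most
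$$C2^{-m/2}\,2^{m(1-\gamma/2)}\sum_A(x_Ay_A^*)^{\gamma/2}\le C2^{-m(\gamma-1)/2}\Big(\sum_Ax_A\sum_Ay_A^*\Big)^{\gamma/2}.$$
The second inequality uses Cauchy–Schwarz and $\gamma\ge1$. Since $\sum_Ay_A^*\le C\sum_By_B$, summation over $m$ and symmetry give (A.4).

*Step 3.* We now treat one country at a time. Let $E_A$ be the event that box $A$ contains a violation, and let $N=\sum_A1_{E_A}$. Let $E_{Ai}$ be the event that $E_A$ occurs and all violations in $A$ involve $i$. A constraint involves only two countries, so
$$\sum_i1_{E_{Ai}}\le2\cdot1_{E_A}.\tag{A.5}$$

Let $\mathcal G_i$ be generated by the noises of the other countries and by the $Y_k$ of the constraints not involving $i$. Then
$$\chi_{Ai}:=\mathbb P(E_{Ai}\mid\mathcal G_i)=1\{\text{no violation in }A\setminus A_i\}\,\big(1-\mathbb E[F_{A_i}\mid\mathcal G_i]\big).$$
Given $\mathcal G_i$, the constraints in $A_i$ are one-sided constraints on the single noise $W_i$. After a change of time that turns $\Lambda_i$ into Lebesgue measure, Lemmas S.2 and S.3 apply to them.

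By (B1) and Lemma S.2, a close pair $A,B$ contributes at most $C\,\mathbb E(\chi_{Ai}+\chi_{Bi})$ to the $i$-th term of $D$. By (A.5), all close pairs together contribute at most $C\,\mathbb EN$. Thus $D\le C\,\mathbb EN+\Theta(1)$, where
$$\Theta(\tau)=\sum_i\ \sum_{A,B\text{ separated}}\ \sum_{k\in A_i,\,l\in B_i}\rho_i(I_k,I_l)\,\mathbb E\big[|\partial_kF_A|\,|\partial_lF_B^\tau|\big].$$

To bound $\Theta(\tau)$, condition on $\mathcal G_i$ and on the $W_j'$ with $j\ne i$. Take $\gamma\in(1,2)$ from Lemma S.3 and put $S_i=\sum_A\chi_{Ai}^\gamma$. By (B2), (B3), Lemma S.3 and (A.4),
$$\Theta(\tau)\le C\sum_i\mathbb E\sum_{A,B}\varrho_{AB}(\chi_{Ai}\chi_{Bi}^\tau)^{\gamma^2/2}\le C\sum_i\mathbb E(S_iS_i^\tau)^{\gamma/2}\le C\sum_i\mathbb ES_i^\gamma.\tag{A.6}$$
The last step uses that the copy $S_i^\tau$ has the law of $S_i$. Moreover, $S_i\le\mathbb E[\sum_A1_{E_{Ai}}\mid\mathcal G_i]$. Jensen's inequality and (A.5) give
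$$\sum_i\mathbb ES_i^r\le\mathbb E(2N)^r\qquad(r\ge1).\tag{A.7}$$
Since $N$ is an integer, we conclude that $D\le C\,\mathbb EN^\gamma$.

*Step 4.* The same estimate controls the variance of $N$. Close pairs contribute at most $C\,\mathbb EN$ to it. For separated pairs, $\operatorname{Cov}(1_{E_A},1_{E_B})=\operatorname{Cov}(F_A,F_B)$, and (A.2) gives
$$\sum_{A,B\text{ separated}}|\operatorname{Cov}(1_{E_A},1_{E_B})|\le\sup_\tau\Theta(\tau).\tag{A.8}$$
Hence $\operatorname{Var}N\le C\,\mathbb EN^\gamma$. Now $\pi=\mathbb P(N>0)$, so $(\mathbb EN)^2\le\pi\,\mathbb EN^2$. With Hölder's inequality, we get
$$(1-\pi_0)\,\mathbb EN^2\le\operatorname{Var}N\le C(\mathbb EN^2)^{\gamma/2}\pi^{1-\gamma/2}.$$
As $\gamma<2$, this yields
$$\mathbb EN^2\le C\pi,\tag{A.9}$$
and (A.3) follows.

*Step 5.* Let $g=\log(w/w')$ and $\omega=\omega(w/w')$. Consider the weights $w'e^{\tau g}$ for $0\le\tau\le1$. They all satisfy the bound $\omega_0$. Fix a country and two windows that meet, and let $\bar g_I$ be the weighted mean of $g$ on $I$. Then
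$$\dot\rho=\rho\,\{\bar g_{I\cap J}-\tfrac12\bar g_I-\tfrac12\bar g_J\},\qquad|\bar g_{I\cap J}-\bar g_I|\le\omega\Big(1-\frac{\Lambda_i(I\cap J)}{\Lambda_i(I)}\Big).$$
The inequality of arithmetic and geometric means gives $|\dot\rho|\le\omega\rho(1-\rho)$. By (A.1) and (A.3), $|\dot\pi|\le C\omega\pi$ whenever $\pi\le3/4$.

It follows that $\min\{\pi(1),3/4\}$ lies between $e^{-C\omega}\pi(0)$ and $e^{C\omega}\pi(0)$. If $\pi(1)>3/4$, then $e^{C\omega}\ge3/2$ because $\pi(0)\le1/2$, and so $e^{2C\omega}\pi(0)>1$. This proves the first claim.

If the weights do not depend on $i$, represent each day by an interval whose length is its current weight. All densities then equal 1, and (A.3) applies with $\omega_0=0$. ∎

### Proof of Theorem A.2

*Step 1.* We reduce the problem to Brownian motion. Identify intervals with points of $\mathbb H=\{(x,y):x<y\}$, and give all countries Lebesgue variance measure. For compact $K\subset\mathbb H$, let
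$$\pi(K)=\mathbb P\Big(\sup_{I\in K}\max_{i,j}|Z_{iI}-Z_{jI}|>\sqrt2c\Big),\qquad\nu(K)=-\log\{1-\pi(K)\}.$$
Bounds for finite families extend to compact sets through increasing finite subsets with dense union.

Under the weights $\lambda$, the window $\{s+1,\dots,t\}$ corresponds to the interval with endpoints $T^{-1}\sum_{r\le s}\lambda(r/T)$ and $T^{-1}\sum_{r\le t}\lambda(r/T)$. The family in (a), and the shortest windows in (b), thus form finite sets $K_T$. These are within Hausdorff distance $O(1/T)$ of
$$K_\lambda=\{(\Lambda(u),\Lambda(v)):(u,v)\in\mathcal R\}\quad\text{and}\quad\Gamma_\lambda=\{(\Lambda(u),\Lambda(u+h_1)):0\le u\le1-h_1\},$$
respectively. We write $K_1$ and $\Gamma_1$ for these sets when $\lambda\equiv1$.

Since $n$ grows at most polynomially, Brownian increments over distances $O(1/T)$ are $O_p(\sqrt{\log T/T})$, uniformly in $i$ and on bounded sets. Nazarov's inequality, applied to the finite maximum, gives
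$$\sup_c|\pi(K_T)-\pi(K)|\to0\quad\text{for }K=K_\lambda\text{ or }\Gamma_\lambda.\tag{A.10}$$

*Step 2.* Consider any sequence of pairs $(n,c)$ with $n\ge2$ and $c\to\infty$. The set function $\nu$ is monotone. It is invariant under increasing affine maps of the line, and it is subadditive by Royen's inequality. We claim that if $K,K'$ are fixed and disjoint, and $\nu(K),\nu(K')$ stay bounded, then
$$\nu(K\cup K')=(1+o(1))\{\nu(K)+\nu(K')\}.\tag{A.11}$$

By subadditivity, $\pi(K\cup K')$ stays away from 1. Take a finite family of windows in $K\cup K'$. By (B1), for a large $L$ depending only on $K$ and $K'$, a window in $K$ and a window in $K'$ always lie in separated boxes. By (A.2), after dropping factors, the covariance of the two acceptance events is at most $\sup_\tau\Theta(\tau)$ in absolute value. Lemma S.4 therefore gives
$$1-\pi(K\cup K')=\{1-\pi(K)\}\{1-\pi(K')\}+o(\pi(K\cup K')).$$
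Taking logarithms proves (A.11).

*Step 3.* Along such a sequence, suppose that $\nu(K_1)$ stays bounded. We show that
$$\nu(K_\lambda)/\nu(K_1)\to\kappa_2(\mathcal R).\tag{A.12}$$
Every compact $K$ is covered by finitely many affine images of $K_1$. Hence $\nu(K)/\nu(K_1)$ is bounded. Let $m(K)$ be its limit along a free ultrafilter. By Step 2, $m$ is a content: it is finite, monotone, subadditive, and additive on disjoint compact sets.

A content induces a regular Borel measure $\bar m$ with $\bar m(\operatorname{int}K)\le m(K)\le\bar m(K)$, and $\bar m$ inherits invariance under homeomorphisms (Halmos, 1950, §53). The group of increasing affine maps acts simply transitively on $\mathbb H$. By uniqueness of Haar measure, $\bar m$ is a multiple of $dx\,dy/(y-x)^2$.

The sets $K_1$ and $K_\lambda$ have null boundaries, and $m(K_1)=1$. Substituting $x=\Lambda(u)$ and $y=\Lambda(v)$ gives
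$$m(K_\lambda)=\iint_{\mathcal R}\frac{\lambda(u)\lambda(v)}{\bar\lambda(u,v)^2}\,\frac{du\,dv}{(v-u)^2}\bigg/\iint_{\mathcal R}\frac{du\,dv}{(v-u)^2}.\tag{A.13}$$
This is the precise meaning of the average (3.3): **both the integral and the size $|\mathcal R|$ in (3.3) are taken with respect to the invariant area element $du\,dv/(v-u)^2$.** The limit does not depend on the ultrafilter, which proves (A.12).

In case (a), a single window rejects with probability at most $\alpha$. The range of $n$ standard normal variables is $(2+o_p(1))\sqrt{2\log n}$, so $c\ge(2-o(1))\sqrt{\log n}\to\infty$. By (A.10), $\nu(K_1)\to-\log(1-\alpha)$. Part (a) now follows from (A.12), (A.10) and (3.2).

*Step 4.* In case (b), we first discard the longer windows. With $l=\log(1/h)$, we have $a(h)=\sqrt{1+l}/\log(e+l)$. This increases strictly in $l$, because $(e+l)\log(e+l)\ge e+2l>2(1+l)$.

As in Step 3, the critical value $c$ of the shortest windows is at least $(2-o(1))\sqrt{\log n}$. Hence $q\to\infty$, and all other critical values eventually exceed $c'=(2+\varepsilon)\sqrt{\log n}$ for some $\varepsilon>0$. By Borell–TIS, the longer windows cause a rejection with probability at most $n^2e^{-(c'-C)^2/2}\to0$, under either set of weights. So $\pi(\Gamma_1)\to\alpha$, and it remains to find the limit of $\nu(\Gamma_\lambda)/\nu(\Gamma_1)$.

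*Step 5.* Measure the length $\ell$ of the two curves by $dr=(dx+dy)/(y-x)$. Then $\ell(\Gamma_\lambda)/\ell(\Gamma_1)=\kappa_1(h_1)$. We use the identity
$$\rho(I,J)^2=\Big(1-\frac{|I\setminus J|}{|I|}\Big)\Big(1-\frac{|J\setminus I|}{|J|}\Big).\tag{A.14}$$
On a subarc of small length $\varepsilon$, parametrized by $r\in[0,\varepsilon]$, it gives $1-\rho=(1+O(\varepsilon))|r-r'|/2$. Apply Lemma S.5 with $x_{iI}=y_{iI}=r/2$. The comparison process is the same for all subarcs. Hence any two subarcs of length $\varepsilon$, from either curve, have values of $\pi$ within a factor $e^{C\varepsilon}$.

These values are at most $e^{C\varepsilon}\alpha+o(1)\le3/4$, so the same comparison holds for $\nu$. Let $\nu_\varepsilon$ be the value of $\nu$ on one such subarc. A curve of length $\ell$ is covered by $\lceil\ell/\varepsilon\rceil$ of them and contains $\lceil\ell/\varepsilon\rceil-1$ disjoint ones. Subadditivity and (A.11) give, for both curves,
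$$(1-o(1))(\ell/\varepsilon-1)e^{-C\varepsilon}\nu_\varepsilon\le\nu(\Gamma)\le(\ell/\varepsilon+1)e^{C\varepsilon}\nu_\varepsilon.$$
Letting $T\to\infty$ and then $\varepsilon\to0$, we get $\nu(\Gamma_\lambda)/\nu(\Gamma_1)\to\kappa_1(h_1)$. Together with (A.10) and (3.2), this proves (b). ∎

### Proof of Theorem A.3

*Step 1.* We prove the sharp bound for a single box $A$ with large $L$. Let $x_{iI}$ and $y_{iI}$ be the $\Lambda_i$-masses of the parts of $I$ to the left and right of the core, divided by the mass of the core. They are at most $e^\omega/(L-2)$. By (A.14) with masses in place of lengths, Lemma S.5 applies with $\varepsilon=C/L$, where $C$ depends only on $\omega$. This holds for the weights $w$ and for the weights 1.

The order of the left endpoints is the same for all countries and both sets of weights. Passing from 1 to $w$ multiplies each gap between consecutive $x_{iI}$ by a factor in $[e^{-\omega},e^\omega]$. The same is true for the $y_{iI}$. Apply Lemma S.1(a) first to $U$ given $U'$, and then to $U'$ given $U$. This yields
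$$\mathbb P_w(E_A)\le e^{2\omega+C/L}\,\mathbb P_1(E_A).$$
Summing over boxes, we obtain for all $\zeta,\zeta'$ that
$$\Pi(w)\le e^{2\omega+C/L}\,\mathbb E_1N.\tag{A.15}$$

*Step 2.* We show that $\mathbb E_1N$ is close to $\alpha$ when $\zeta,\zeta'$ are independent and uniform on $[0,1]$. We work under the weights 1. Note that $\min_Ic_I\to\infty$ as $\alpha\to0$, uniformly over all tests.

Take a second system of boxes with a parameter $L'\ge12$. Let $\mathcal B$ be the event that two separated boxes of this system contain violations. By (A.8), (A.9) and Lemma S.4,
$$\mathbb P(\mathcal B)\le C_{L'}\alpha^2+\sup_\tau\Theta(\tau)=o(\alpha).$$
Outside $\mathcal B$, fix a rejected window $I$ if there is one. By (B1), all rejected windows have endpoints within $6|I|/L'$ of those of $I$. The probability over $\zeta,\zeta'$ that they differ in scale or core in the first system is at most $CL/L'$, with $C$ absolute.

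Hence $\mathbb P(N\ge2)\le(CL/L'+o(1))\alpha$. By (A.9),
$$\mathbb EN\le\alpha+\{\mathbb EN^2\,\mathbb P(N\ge2)\}^{1/2}\le\big(1+C_L/\sqrt{L'}+o(1)\big)\alpha.$$
Insert this into (A.15). Let $\alpha\to0$, then $L'\to\infty$, then $L\to\infty$. This gives the upper bound.

*Step 3.* For the lower bound, take $n=2$, a common critical value and $\mathcal R=[0,\varepsilon]\times[1-\varepsilon,1]$. Let $\lambda$ equal $e^\omega$ on $[0,\varepsilon]\cup[1-\varepsilon,1]$, equal 1 on $[2\varepsilon,1-2\varepsilon]$, and be linear in between. For each $\alpha$, choose $T$ so large that the errors in (A.10) are below $\alpha^2$. By (A.12), $\Pi(\lambda)/\alpha\to\kappa_2(\mathcal R)$ as $\alpha\to0$. Finally, $\kappa_2(\mathcal R)\to e^{2\omega}$ as $\varepsilon\to0$. ∎

### Proof of Corollary A.1

By (C1), $\omega(\lambda)\le Ch_{\max}$. The first claim follows from (3.2) and Theorem A.1.

For the second, (S.1) below gives $\max_{i,t}|\hat w_{it}/\lambda_{it}-1|=o_p(1)$. By Theorem A.1, $\Pi(\lambda)$ evaluated at the simulated value $\hat q$ tends to $\alpha$ in probability. With probability tending to one, $\hat q$ therefore lies between the deterministic values at which $\Pi(\lambda)=\alpha\pm\varepsilon$. Apply (3.2) to these two values and let $\varepsilon\to0$. ∎

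### Proof of Corollary A.2

By (A.13) and continuity, the condition on $\kappa_2$ is equivalent to $\bar\lambda(u,v)^2\ge\lambda(u)\lambda(v)$ for all $u<v$. Let $l$ be the affine function that agrees with $\lambda^{-1/2}$ at $u$ and $v$. The mean of $l^{-2}$ on $[u,v]$ is $\sqrt{\lambda(u)\lambda(v)}$.

If $\lambda^{-1/2}$ is convex, then $\lambda\ge l^{-2}$ on $[u,v]$, and the inequality holds. If it is not convex, there are $u<v$ such that $\lambda^{-1/2}>l$ on $(u,v)$, and the inequality fails. ∎

## References

Chan, H. P. and Lai, T. L. (2006). Maxima of asymptotically Gaussian random fields and moderate deviation approximations to boundary crossing probabilities of sums of random variables with multidimensional indices. *Ann. Probab.* **34**.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* **45**.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2022). Improved central limit theorem and bootstrap approximations in high dimensions. *Ann. Statist.* **50**.

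de Melo, W. and van Strien, S. (1993). *One-Dimensional Dynamics.* Springer.

Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* **29**.

Halmos, P. R. (1950). *Measure Theory.* Van Nostrand.

Kabluchko, Z. (2007). Extreme-value analysis of standardized Gaussian increments. arXiv:0706.1849.

Khismatullina, M. and Vogt, M. (2020). Nonparametric comparison of epidemic time trends: the case of COVID-19. arXiv:2007.15931.

Khismatullina, M. and Vogt, M. (2022). Multiscale comparison of nonparametric trend curves. arXiv:2209.10841.

Köhne, J. and Mies, F. (2025). At the edge of Donsker's theorem: asymptotics of multiscale scan statistics. arXiv:2506.05112.

Piterbarg, V. I. (1996). *Asymptotic Methods in the Theory of Gaussian Processes and Fields.* American Mathematical Society.

Proksch, K., Werner, F. and Munk, A. (2018). Multiscale scanning in inverse problems. *Ann. Statist.* **46**.

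Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* **48**.

Siegmund, D. and Venkatraman, E. S. (1995). Using the generalized likelihood ratio statistic for sequential detection of a change-point. *Ann. Statist.* **23**.

Zhang, L. and Lu, J. (2021). StarTrek: combinatorial variable selection with false discovery rate control. arXiv:2108.09904.

## S Supplementary Material

### S.1 Technical details

An *OU process* is a centred stationary Gaussian process with covariance $e^{-|r-r'|}$. All smooth functions below have bounded derivatives. We write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$. The first lemma rests on the usual energy identity for a reversible semigroup.

**Lemma S.1.** *(a) Let $U_1,\dots,U_n$ be independent OU processes. Take times $r_{i0}\le\dots\le r_{iM}$ with gaps $\Delta_{im}=r_{im}-r_{i,m-1}$, and smooth functions $g_m:\mathbb R^n\to[0,1]$. Then $Q=1-\mathbb E\prod_mg_m(U_1(r_{1m}),\dots,U_n(r_{nm}))$ satisfies*
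$$\sum_{i,m}\Delta_{im}\,|\partial Q/\partial\Delta_{im}|\le Q.$$
*Hence multiplying the gaps by factors in $[e^{-\omega},e^\omega]$ changes $Q$ by a factor in the same range.*

*(b) Let $F=\prod_kf_k(s_kU(r_k))$, with one OU process $U$, signs $s_k$ and smooth non-increasing $f_k:\mathbb R\to[0,1]$. Then*
$$\sum_{k<l}|r_k-r_l|e^{-|r_k-r_l|}\,\mathbb E\,\partial_k\partial_lF\le5(1-\mathbb EF).$$

**Proof.** (a) We work in $L^2$ of the standard Gaussian measure. Let $\mathcal L_i=\partial_i^2-x_i\partial_i$ and $\mathcal P_m^s=\exp(s\sum_i\Delta_{im}\mathcal L_i)$. Define
$$u_0=g_0,\quad u_m=g_m\mathcal P_m^1u_{m-1},\qquad v_M=g_M,\quad v_{m-1}=g_{m-1}\mathcal P_m^1v_m.$$
By the Markov property and reversibility, $1-Q=\langle\mathcal P_m^1u_{m-1},v_m\rangle$. Thus, for every $s\in(0,1)$,
$$\partial Q/\partial\Delta_{im}=\langle\partial_i\mathcal P_m^su_{m-1},\ \partial_i\mathcal P_m^{1-s}v_m\rangle.$$
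Moreover,
$$2\sum_i\Delta_{im}\int_0^1\|\partial_i\mathcal P_m^su_{m-1}\|^2ds=\|u_{m-1}\|^2-\|\mathcal P_m^1u_{m-1}\|^2\le\|u_{m-1}\|^2-\|u_m\|^2.$$
The sum over $m$ is at most $1-\|u_M\|^2\le1-(1-Q)^2\le2Q$. The same bound holds for the $v_m$. The Cauchy–Schwarz inequality proves the first claim. The second follows by interpolating the logarithms of the non-zero gaps linearly.

(b) Split the sum into $T_{++}+T_{--}+T_{+-}$ according to the signs, and let $Q=1-\mathbb EF$. By (A.1), the derivative of $Q$ under a common dilation of the times is $T_{++}+T_{--}-T_{+-}$. By (a), its absolute value is at most $Q$. Dropping all factors of one sign and arguing in the same way gives $T_{++}\le Q$ and $T_{--}\le Q$. Hence $T_{+-}\le3Q$. ∎

In the next two lemmas, $W$ is a standard white noise and $Z_I=W(I)/\sqrt{|I|}$. A *system* $A$ is a finite collection of windows $I_k$, signs $s_k$ and smooth non-increasing functions $f_k:\mathbb R\to[0,1]$. We write
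$$F_A=\prod_{k\in A}f_k(s_kZ_{I_k}),\qquad Q_A=1-\mathbb EF_A,\qquad G_A=\sum_{k\in A}|\partial_kF_A|.$$
Fix $\mu\in(0,1)$. An *anchor* of $A$ is an interval $J$ with $J\subset I_k$ and $|J|\ge\mu|I_k|$ for all $k\in A$. The constants in both lemmas depend only on $\mu$.

**Lemma S.2.** *If $A$ has an anchor, then $\sum_{k\ne l}\{1-\rho(I_k,I_l)\}\,\mathbb E\,\partial_k\partial_lF_A\le CQ_A$.*

**Proof.** Rescale so that the anchor is $(0,1]$, and write $I_k=(x_k,y_k]$. Since $\rho(I,J)\ge|I\cap J|/|I\cup J|$, we have $1-\rho(I_k,I_l)\le|x_k-x_l|+|y_k-y_l|$. By reflection, it suffices to treat the right endpoints, which lie in $[1,1/\mu]$.

Condition on the noise to the left of 0. The process $U(r)=e^{-r}W((0,e^{2r}])$ is an OU process. With $r_k=\frac12\log y_k$, the variable $Z_{I_k}$ is a constant plus $\sqrt{y_k/|I_k|}\,U(r_k)$, and the coefficient lies in $[\sqrt\mu,1]$. Also, $|y_k-y_l|\le C|r_k-r_l|e^{-|r_k-r_l|}$. Apply Lemma S.1(b) and take expectations. ∎

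**Lemma S.3.** *Let $A$ and $B$ have anchors, one of which is disjoint from all windows of the other system. Suppose that each $f_k$ equals 1 on $(-\infty,t_k]$ and 0 on $[t_k+1,\infty)$ for some $t_k$. There is $\gamma=\gamma(\mu)\in(1,2)$ such that*
$$\mathbb E[G_AG_B^\tau]\le C(Q_AQ_B)^{\gamma^2/2}\qquad(0\le\tau\le1).$$

**Proof.** By symmetry, let the anchor $J_A$ of $A$ be disjoint from the windows of $B$. By splitting each system according to sign and dropping factors, we may assume that each has a single sign, $s_A$ or $s_B$.

Let $M_A$ be the maximum of $|Z_I|$ over the windows of $A$ and $J_A$. Define $M_B$ in the same way from $Z^\tau$. Both have expectation at most $C$, since the windows of a system lie in an interval at most $2/\mu$ times as long as its anchor. With $t_A=\max(0,\min_{k\in A}t_k)$, we have
$$1-F_A\le1\{M_A\ge t_A\},\qquad Q_A\ge\bar\Phi(t_A+1),$$
and likewise for $B$.

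The correlations between the two systems are at most $\bar\rho=\sqrt{1-\mu}$. So $(M_A^2+M_B^2)^{1/2}$ is a supremum of Gaussian variables $Z_I\cos\varphi+Z_J^\tau\sin\varphi$ with variances at most $1+\bar\rho$. Fix $\beta$ with $1/4<\beta<1/\{2(1+\bar\rho)\}$. By Borell–TIS,
$$\mathbb E\big[(1+M_A)^2(1+M_B)\,e^{\beta(M_A^2+M_B^2)}\big]\le C.$$

We now integrate by parts twice. Let $\xi_A=s_AZ_{J_A}$ and $\xi_B=s_BZ^\tau_{J_B}$. A derivative with respect to one of these standard normal variables is taken with its orthogonal complement held fixed. We have $\partial(1-F_A)/\partial\xi_A\ge\sqrt\mu\,G_A$, and $G_B^\tau$ does not depend on $\xi_A$. With $\Psi=(1+M_A)e^{\beta M_A^2}$, it follows that
$$\mathbb E[G_AG_B^\tau]\le C\,\mathbb E[\xi_A(1-F_A)G_B^\tau]\le Ce^{-\beta t_A^2}\,\mathbb E[\Psi G_B^\tau].$$
Next, $\partial(1-F_B^\tau)/\partial\xi_B\ge\sqrt\mu\,G_B^\tau$ and $|\partial M_A/\partial\xi_B|\le1$. Therefore
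$$\mathbb E[\Psi G_B^\tau]\le C\,\mathbb E\big[(1-F_B^\tau)(\xi_B\Psi-\partial\Psi/\partial\xi_B)\big]\le Ce^{-\beta t_B^2}.$$
The last step uses $1-F_B^\tau\le e^{\beta(M_B^2-t_B^2)}$ and the moment bound above. Finally, choose $\gamma>1$ with $\gamma^2<4\beta$. Then $e^{-\beta t^2}\le C\bar\Phi(t+1)^{\gamma^2/2}$ for all $t\ge0$. ∎

The last two lemmas use the notation of the proof of Theorem A.1.

**Lemma S.4.** *Let all variance measures be Lebesgue measure, and let all pairs be compared with critical values $c_I\ge c_*$. Suppose that $\pi\le\pi_0<1$. For fixed $L$ and $\pi_0$, we have $\sup_\tau\Theta(\tau)=o(\pi)$ as $c_*\to\infty$, uniformly in everything else.*

**Proof.** Fix a box $A$. Let $c$ be its smallest critical value and $M_j=\max_{I\in A}|Z_{jI}|$. By Borell–TIS, $\mathbb P(M_j>x)\le e^{-(x-C)^2/2}$ for $x\ge C$. If $M_j\le1.2c$ for all $j\ne i$, then $\chi_{Ai}\le\mathbb P(M_i>0.2c)=o(1)$. With (A.5), this gives, for large $c_*$,
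$$\sum_i\mathbb E\chi_{Ai}^\gamma\le o(1)\,\mathbb P(E_A)+n^2e^{-0.7c^2}.$$

Now take a window with critical value $c$, split the countries into two halves, and put $z=c/\sqrt2+1$. A violation occurs if one half has a value above $z$ and the other has a value below $-z$. Hence
$$\pi_0\ge\mathbb P(E_A)\ge\{1-\Phi(z)^{\lfloor n/2\rfloor}\}^2.$$
This forces $n\bar\Phi(z)\le C$, and therefore $\mathbb P(E_A)\ge C^{-1}n^2\bar\Phi(z)^2\ge n^2e^{-0.6c^2}$ for large $c_*$.

Combining the two bounds and summing over boxes gives $\sum_i\mathbb ES_i=o(\mathbb EN)=o(\pi)$ by (A.9). Also, $\sum_i\mathbb ES_i^2\le C\pi$ by (A.7) and (A.9). Hölder's inequality yields $\sum_i\mathbb ES_i^\gamma=o(\pi)$, and (A.6) completes the proof. ∎

**Lemma S.5.** *Suppose that all windows contain a common interval that carries at least half of their mass in each country. Let $\varepsilon\le1/2$, and let numbers $x_{iI},y_{iI}\in[0,\varepsilon]$ satisfy*
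$$|1-\rho_i(I,J)-d_i(I,J)|\le\varepsilon\,d_i(I,J),\qquad d_i(I,J)=\tfrac12\big(|x_{iI}-x_{iJ}|+|y_{iI}-y_{iJ}|\big).$$
*With independent OU processes $U_i,U_i'$, put $\tilde Z_{iI}=\{U_i(x_{iI})+U_i'(y_{iI})\}/\sqrt2$. Let $\tilde\pi$ be the probability of a violation for $\tilde Z$. Then $|\log(\pi/\tilde\pi)|\le C\varepsilon$ with an absolute constant $C$.*

**Proof.** The correlations of $Z_i$ and $\tilde Z_i$ differ by at most $C\varepsilon d_i$. Take $Z$ and $\tilde Z$ independent, and interpolate by $\sqrt{1-\tau}\,Z+\sqrt\tau\,\tilde Z$. By (A.1),
$$|\dot\pi|\le C\varepsilon\sum_i\ \sum_{k\ne l\text{ involving }i}d_i(I_k,I_l)\,\mathbb E\,\partial_k\partial_lF.$$
In the $i$-th term, condition on the other countries as in Step 3 of the proof of Theorem A.1. For $\tau\le1/2$, condition also on $\tilde Z_i$ and apply Lemma S.2. For $\tau>1/2$, condition on $Z_i$ and on one of $U_i,U_i'$, and apply Lemma S.1(b) to the other. In each case, the remaining process enters with a coefficient of at least $1/2$.

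The $i$-th term is thus at most $C$ times the probability that there is a violation and all violations involve $i$. As in (A.5), these probabilities sum to at most $2\pi$. Hence $|\dot\pi|\le C\varepsilon\pi$. ∎

**Proof of (3.2).** We follow the Gaussian approximation of Khismatullina and Vogt (2020), but keep the weights. Let $\varepsilon=\delta_0/(2\theta)$. For a window of at least $T^{1-b_0}/C$ days, Rosenthal's inequality gives
$$\mathbb P\Big(\Big|\frac{\sum_{t\in I}X_{it}}{\sum_{t\in I}\lambda_{it}}-1\Big|>T^{-\varepsilon}\Big)\le CT^{\delta_0/2-(\theta/2)(1-b_0)}=o\Big(\frac1{pT}\Big).\tag{S.1}$$
Since $n\le2p$, a union bound applies to all triples, and to all countries and days.

By Lipschitz continuity and the bound on fourth moments,
$$\mathbb E\Big|\frac1{2T}\sum_{t\ge2}(X_{it}-X_{i,t-1})^2-\frac{\sigma^2}T\sum_tX_{it}\Big|\le CT^{-1/2}.$$
By (S.1), $\min_iT^{-1}\sum_tX_{it}\ge\lambda_{\min}/2$ with probability tending to one. Averaging over $i$ gives $\hat\sigma^2-\sigma^2=O_p(T^{-1/2})$. Uniformly on $\mathcal M_0$, we thus have
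$$\hat\psi_{ijI}=(1+O_p(T^{-\varepsilon}))\,\psi_{ijI},\qquad\psi_{ijI}=\frac{\sum_{t\in I}\sqrt{\lambda_{it}}\,(\eta_{it}-\eta_{jt})}{(2\sum_{t\in I}\lambda_{it})^{1/2}}.$$

Write the vector $\psi$ as $T^{-1/2}\sum_t\mathbf V_t$ with independent centred $\mathbf V_t$. Its coordinates have variance 1. Proposition 2.1 of Chernozhukov, Chetverikov and Kato (2017) requires a number $B\ge1$ such that $T^{-1}\sum_t\mathbb E|V_{tk}|^{2+r}\le B^r$ for $r=1,2$ and all $k$, and $\mathbb E\max_k|V_{tk}/B|^\theta\le2$ for all $t$. It then bounds the error of the Gaussian approximation, uniformly over rectangles, by
$$C\Big\{\Big(\frac{B^2\log^7(pT)}T\Big)^{1/6}+\Big(\frac{B^2\log^3(pT)}{T^{1-2/\theta}}\Big)^{1/3}\Big\}.$$
The requirements hold with $B=Cp^{1/\theta}h_{\min}^{-1/2}$. By (C3), $B^2=O(T^{1-2(1+\delta_0)/\theta})$, so the error tends to zero.

The approximating vector is $(Z_{iI}-Z_{jI})/\sqrt2$ with weights $\lambda$. In particular, $\max|\psi_{ijI}|=O_p(\sqrt{\log T})$, and so $\max|\hat\psi_{ijI}-\psi_{ijI}|=O_p(T^{-\varepsilon}\sqrt{\log T})$. By Nazarov's inequality, this difference is negligible uniformly in the critical values. ∎
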